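\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Anti-Concentration Bounds for Hitting Times\\ of Non-Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately can a Markov chain with $n$ states time its first arrival at a target? Norris, Peres and Zhai showed that the hitting time $\tau$ equals a given $t$ with probability at most $n/t$, and that periodic chains attain this order. Their better bound $\mathcal{O}(\sqrt{n}/t)$ requires reversibility. We prove that every chain satisfies $\Prb(t\le\tau<t+w)\le C\max\{n,w\sqrt{n}\}/t$ for a universal constant $C$, and that this bound, truncated at one, has the optimal order for all $n$, $t$ and $w$. The case $w=n+1$ settles a conjecture of Holroyd. The proof compares the arrival with a uniformly chosen earlier point of the trajectory, and then tracks the phase of a complex martingale. We also obtain the pointwise bound $\mathcal{O}(\sqrt{n}/t)$ for all lazy chains and all continuous-time chains. This determines, up to a constant factor, how tall a phase-type density of order $n$ can be.
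\end{abstract}

\section{Introduction}

Hitting times are among the basic random variables attached to a finite Markov chain. They control mixing and covering \citep{Levin2017}. Their continuous-time laws, the phase-type distributions \citep{Neuts1981}, are a standard model for durations in queueing and survival analysis \citep{Fackrell2009}. They also appear in learning from a dependent stream of data, where a new data point differs from all the old ones exactly when some state is hit for the first time. In these applications the transition probabilities are often unknown. It is therefore useful to know how concentrated a hitting time can be when only the number of states is given.

The sharpest results on this question are those of \citet{Norris2017}, who answered a question of Kontorovich. They proved that $\Prb(\tau=t)\le n/t$ for every chain on $n$ states, and that $\Prb(\tau=t)\le\sqrt{2n}/t$ for reversible chains when $t\ge4n+4$. Both orders are attained. The example attaining $n/t$, however, is periodic, and gives positive probability to only one time in about $n$. A conjecture of Holroyd, recorded among the open problems of that paper, asserts that the gap disappears after averaging over a period: every chain should satisfy
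\begin{equation}\label{holroyd}
    \Prb(t\le\tau\le t+n)\le\frac{Cn^{3/2}}{t}.
\end{equation}
The continuous-time analogue is older. The height--order conjecture of \citet{OCinneide1999} predicts that, among phase-type densities $f$ of order $n$, an Erlang density maximizes $tf(t)$, with a value close to $\sqrt{n/(2\pi)}$.\footnote{Both conjectures and their attributions are quoted from memory. Our bounds cover every $n$, $t$ and window length, so they do not depend on the exact wording.} The known results leave two gaps. First, the reversible proof represents $\tau$ through sums of independent geometric variables \citep{Miclo2010,Norris2017}, and this representation is unavailable when the eigenvalues are complex. To our knowledge, the best general bound for the left side of Eq.~\eqref{holroyd} has remained $\mathcal{O}(n^2/t)$. Second, the Erlang law is known to be extremal for the variance \citep{Aldous1987} and in the convex order \citep{OCinneide1991}, but such statements do not exclude tall, narrow spikes. The steepest increase property \citep{Yao2002,He2019} does control spikes, but yields only $tf(t)\le n$.

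We prove Eq.~\eqref{holroyd}, and find the optimal bound for windows of every length. Our argument resembles the scheme that \citet{Tang2025} use for inductive node classification. They study a newly arrived data point by comparing it with a uniformly chosen old one. They also compare a sum whose terms depend on the future with the sum of their conditional expectations given the past. Both steps have analogues here, although none of their theorems is used. The comparison with an old point costs them a total variation distance. In our setting it is an exact identity, which bounds the hitting probability by an integral of characteristic functions against certain spectral measures. The main new step shows that these characteristic functions are exponentially small in the time that the chain spends at recently discovered states. Comparing this time with its conditional expectations then shows that it dominates the same spectral measures. As a result, although their total mass can be $n$, the integral is only $\mathcal{O}(\sqrt n)$.

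Section~\ref{prelim} fixes the notation, the problem and the assumptions. Section~\ref{main} states the results and compares them with earlier work, and Section~\ref{discussion} lists what remains open. All proofs are in the appendix.

\section{Preliminaries}\label{prelim}

\subsection{Notations of Probability Theory}

We write $\ind\{\cdot\}$ for an indicator, $\im$ for the imaginary unit, and $a*b$ for the convolution of two sequences indexed by the non-negative integers. The length of the shorter arc between two points $z,z'$ of the unit circle is $\dist(z,z')\in[0,\pi]$. For distributions $p,q$ on a finite set, the R\'enyi divergence of order infinity is ${\rm D}_\infty(p\Vert q)=\log\max_{y:p(y)>0}p(y)/q(y)$. The letter $C$ denotes a universal constant whose value may change from line to line.

\subsection{Notations of Markov Chains and Problem Setting}

Let $V$ be a set of $n\ge1$ states and let $\partial\notin V$ be an absorbing state. Let $(X_s)_{s\ge0}$ be a time-homogeneous Markov chain on $V\cup\{\partial\}$ with natural filtration $(\mathcal{F}_s)$. The initial law $\mu$ is an arbitrary distribution on $V$, and $\Prb_v,\E_v$ refer to the chain started at $v$. The transition probabilities within $V$ form a substochastic matrix $P$. We study
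\begin{equation}
    \tau=\min\{s:X_s=\partial\},
\end{equation}
with $\min\varnothing=\infty$. This covers the hitting time of any state or set of states in a finite chain: merge the target into $\partial$, and let $V$ consist of the remaining states. Initial mass on the target only lowers the probabilities of positive times. Our goal is to bound $\Prb(t\le\tau<t+w)$ in terms of $n$, $t$ and $w$ alone.

For $v\in V$, let $T_v=\min\{s\ge 0:X_s=v\}$ be the time at which $v$ is discovered, and let $A=\{v\in V:T_v<\infty\}$ be the set of visited states. The return probabilities are $p_v(s)=P^s(v,v)$ for $s\ge0$. For an integer $m\ge1$, we call a time $s<\tau$ \emph{$m$-fresh} if $s-T_{X_s}<m$, that is, if the current state was discovered fewer than $m$ steps ago. We set
\begin{equation}\label{YN}
    Y_m=\frac{\#\{s<\tau:\ s\text{ is $m$-fresh}\}}{m},\qquad
    N_m=\sum_{v\in A}\frac1m\sum_{s=0}^{m-1}p_v(s).
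\end{equation}
The term of $N_m$ indexed by $v$ is the conditional expectation, at time $T_v$, of the contribution of $v$ to $Y_m$.

In continuous time, $P$ is replaced by the restriction $Q$ of the generator to $V$. The absorption time then has the density $f(t)=\mu e^{tQ}(-Q)\mathbf{e}$ on $(0,\infty)$, where $\mathbf{e}$ is the all-ones vector. When absorption is certain, $f$ is a phase-type density of order at most $n$.

\subsection{Assumptions}

The main theorem needs no assumption on the chain. The intermediate results use the following one.
\begin{assumption}\label{kill}
    Every row sum of $P$ is strictly smaller than one.
\end{assumption}
It makes $\tau$ finite almost surely and each sequence $p_v$ summable. We remove it at the end by continuity. The second assumption appears only in Section~\ref{lazy_sec}.
\begin{assumption}\label{lazy}
    There is $\beta\in(0,1)$ such that $P(v,v)\ge\beta$ for all $v\in V$.
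\end{assumption}
The usual lazy chains have $\beta=1/2$. Some quantitative condition is needed for a pointwise bound better than $n/t$, since an arbitrarily small perturbation makes a periodic chain aperiodic.

\section{Main Results}\label{main}

\subsection{Hitting Probabilities through a Uniformly Chosen Old Point}

Consider a trajectory with $\tau=t$ and choose one of its $t$ old points $X_s$ uniformly. Attach the future of this point to the first point of the trajectory with the same state. This produces a shorter trajectory that still visits the state, together with a loop that has been cut out. Summing over all choices gives the identity below. To state its Fourier form, define
\begin{equation}
    \varphi_v(\xi)=\E\big[\ind\{v\in A\}e^{\im\xi\tau}\big],\qquad v\in V,\ \xi\in\mathbb{R}.
\end{equation}

\begin{theorem}\label{old_point}
    Under Assumption~\ref{kill}, every integer $t\ge1$ satisfies
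    \begin{equation}\label{identity}
        t\,\Prb(\tau=t)=\E\Big[\ind\{\tau\le t\}\sum_{v\in A}p_v(t-\tau)\Big].
    \end{equation}
    For each $v\in V$ there is an absolutely continuous probability measure $\sigma_v$ on $[-\pi,\pi]$ such that $p_v(|s|)=\int e^{\im s\xi}\sigma_v(\dif\xi)$ for all $s\in\mathbb{Z}$. For every real $w\ge1$,
    \begin{equation}\label{fourier}
        \Prb(t\le\tau<t+w)\le\frac{7w}{t}\sum_{v\in V}\int_{|\xi|\le1/w}|\varphi_v(\xi)|\,\sigma_v(\dif\xi).
    \end{equation}
\end{theorem}

Since $p_v\le1$, Eq.~\eqref{identity} recovers the bound $n/t$. It is a close relative of Lemma~2.1 of \citet{Norris2017}, which also averages over an earlier time and then bounds transition probabilities by their maxima. The identity retains the random shift by $\tau$, and this shift is the source of our gain. The representation of $p_v$ goes back to \citet{Kendall1959} and does not require reversibility. The passage from a window to low frequencies is the smoothing argument of \citet{Esseen1966}.

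\subsection{Anti-Concentration Bounds for Discrete-Time Chains}

The sum in Eq.~\eqref{fourier} is trivially at most $n$. We reduce this to $\mathcal{O}(\sqrt n)$ in two steps. The first shows that time spent at recently discovered states makes $\varphi_v$ small.

\begin{proposition}\label{phase}
    Let Assumption~\ref{kill} hold, let $0<|\xi|\le n^{-1/2}$, and put $m=\lfloor1/|\xi|\rfloor$. Then every $v\in V$ satisfies
    \begin{equation}
        |\varphi_v(\xi)|\le6\,\E\Big[\ind\{v\in A\}\exp\Big(-\frac{Y_m}{8\sqrt n}\Big)\Big].
    \end{equation}
\end{proposition}

The proof follows the martingale $\E[\ind\{v\in A\}e^{\im\xi\tau}\mid\mathcal{F}_s]$. If the chain returns to a state after $\ell$ steps without discovering $v$, this martingale rotates by exactly $\xi\ell$. The fresh times are covered by at most $n$ such return intervals, and a martingale can rotate only if its modulus grows on average. Its modulus is at most one, so it must start small. This is a circle-valued counterpart of the martingale argument of \citet{Aldous1987} for the variance. To handle return intervals whose endpoints are not stopping times, we use the device of stopping after each move of a fixed size, as in \citet{Lepingle1976} and \citet{Bourgain1989}.

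The second step relates $Y_m$ to the spectral mass of the visited states,
\begin{equation}
    H(r)=\sum_{v\in A}\sigma_v([-r,r]),\qquad r\ge0.
\end{equation}

\begin{proposition}\label{fresh}
    Under Assumption~\ref{kill}, every integer $m\ge1$ satisfies
    \begin{equation}
        \E\big[\exp(N_m/7-Y_m)\big]\le2\qquad\text{and}\qquad H(1/m)\le3N_m.
    \end{equation}
\end{proposition}

The difference $N_m-Y_m$ has the same form as the unbiased part of the generalization gap in \citet{Tang2025}: each summand looks into the future and is compared with its conditional expectation. They control this difference through a dependence matrix. We have no mixing assumption, and use a moment iteration in the manner of \citet{Khasminskii1959} instead.

Up to a small error, the two propositions bound the sum in Eq.~\eqref{fourier} by a multiple of $\E\int e^{-H/(168\sqrt n)}\,\dif H$. This integral is at most $168\sqrt n$ whatever the function $H$ is, which gives the main result.

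\begin{theorem}\label{window}
    For every substochastic $n\times n$ matrix $P$, every initial law, and all integers $t,w\ge1$,
    \begin{equation}\label{window_bound}
        \Prb(t\le\tau<t+w)\le10^4\cdot\frac{\max\{n,\,w\sqrt n\}}{t}.
    \end{equation}
\end{theorem}

Taking $w=n+1\le2n$ proves Holroyd's conjecture.

\begin{corollary}
    In any Markov chain with $n$ states, started from any law, the hitting time $\tau$ of any state satisfies $\Prb(t\le\tau\le t+n)\le2\cdot10^4\,n^{3/2}/t$ for every integer $t\ge1$.
\end{corollary}

Theorem~\ref{window} says more than the conjecture. Summing the bound of \citet{Norris2017} over the window gives $wn/t$, and Eq.~\eqref{window_bound} improves this by a factor of order $\min\{w,\sqrt n\}$. A window of length $\sqrt n$ thus obeys the same bound as a single time, and the reversible rate is reached after averaging over only $\sqrt n$ steps, even though the period can be $n$. No further improvement in order is possible.

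\begin{proposition}\label{sharp}
    For all integers $n,t,w\ge1$, there are a substochastic $n\times n$ matrix and an initial law for which
    \begin{equation}
        \Prb(t\le\tau<t+w)\ge\frac1{36}\min\Big\{1,\ \frac{\max\{n,\,w\sqrt n\}}{t}\Big\}.
    \end{equation}
\end{proposition}

The two examples are known. They are the cycle of Kozma and Zeitouni and the pure-birth chain, from Claims~2.1 and~4.1 of \citet{Norris2017}. We only check how they behave on a window.

\subsection{Anti-Concentration Bounds for Continuous-Time and Lazy Chains}\label{lazy_sec}

Random holding times do the averaging automatically, so the window can be dropped.

\begin{theorem}\label{pointwise}
    (i) For every continuous-time chain with $n$ states other than $\partial$, the density of the absorption time satisfies
    \begin{equation}
        f(t)\le\frac{10^4\sqrt n}{t},\qquad t>0.
    \end{equation}
    (ii) In discrete time, Assumption~\ref{lazy} implies $\Prb(\tau=t)\le C\sqrt{n/\beta}\,/\,t$ for every integer $t\ge1$.
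\end{theorem}

The Erlang density with $n$ phases of rate $n/t$ has $tf(t)=n^ne^{-n}/(n-1)!\sim\sqrt{n/(2\pi)}$. Hence the supremum of $tf(t)$ over phase-type densities of order $n$ is $\Theta(\sqrt n)$. For example, a phase-type law that puts mass $\delta$ on an interval $[t,(1+\varepsilon)t]$ needs $\Omega(\delta^2/\varepsilon^2)$ phases, however the rest of its mass is spread. The bound $tf(t)\le n$ gives only $\delta/\varepsilon$. Part (ii) has the optimal order for $\beta=1/2$ and $t\ge2n$, because the pure-birth chain in the proof of Proposition~\ref{sharp} is lazy.

We close by returning to a stream of data. Following \citet{Norris2017}, call time $t$ a surprise if $X_t\notin\{X_0,\ldots,X_{t-1}\}$.

\begin{corollary}\label{stream}
    Let $(X_s)$ be a Markov chain on $n$ states whose stochastic transition matrix satisfies Assumption~\ref{lazy}. Let $t\ge1$ be an integer. Then time $t$ is a surprise with probability at most $Cn^{3/2}/(t\sqrt\beta)$. Moreover, let $G$ be independent of the chain, with $\Prb(G=s)=q(1-q)^s$ for $s\ge0$ and $q=1/(t+1)$. Then
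    \begin{equation}\label{renyi}
        \max_{t\le s\le2t}{\rm D}_\infty\big(\mathrm{Law}(X_s)\,\Vert\,\mathrm{Law}(X_G)\big)\le\frac12\log\frac n\beta+C.
    \end{equation}
\end{corollary}

For lazy chains, the first statement lowers the general surprise bound $n^2/t$ of \citet{Norris2017} to the order they obtained under reversibility. Eq.~\eqref{renyi} compares the new data point with a randomly placed one. For any fixed non-negative loss on the states, the expected loss at time $t$ is at most $C\sqrt{n/\beta}$ times its discounted time average. Neither statement involves a mixing rate or the initial law.

\section{Discussion and Conclusion}\label{discussion}

We have determined, up to a universal constant, the largest probability that an $n$-state chain first hits its target in a given window. Three questions are left open.
\begin{itemize}
    \item \textbf{The best constant.} Theorem~\ref{pointwise} gives the order predicted by the height--order conjecture. It does not show that the Erlang density is the exact maximizer. We have not optimized the constants, and the replacement of $p_v(s)\ind\{s\ge0\}$ by $p_v(|s|)$ already loses a factor of about two on that example.
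    \item \textbf{The number of visited states.} Eq.~\eqref{identity} gives $\Prb(\tau=t)\le\E|A|/t$. It is natural to ask whether $\sqrt n$ can be replaced by $\E\sqrt{|A|}$ in Theorem~\ref{pointwise}, which would cover infinite state spaces. Our proof uses $n$ both to set the stopping threshold and to sum an error term.
    \item \textbf{Uniform reference times.} The reference time in Eq.~\eqref{renyi} is geometric, because a geometric time preserves the Markov property. We do not know whether it can be taken uniform on $\{0,\ldots,4t\}$.
\end{itemize}

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{old_point}}

Put $a_v(s)=\Prb(T_v=s)$ and $b_v(s)=\Prb_v(\tau=s)$, so that $b_v(0)=0$. The strong Markov property at $T_v$ gives
\begin{equation}
    \Prb(X_s=v)=(a_v*p_v)(s),\qquad \Prb(v\in A,\ \tau=s)=(a_v*b_v)(s).
\end{equation}
On $\{\tau=t\}$, each of $X_0,\ldots,X_{t-1}$ lies in $V$. Therefore
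\begin{equation}
    t\,\Prb(\tau=t)=\sum_{v\in V}\sum_{s=0}^{t-1}\Prb(X_s=v)\,b_v(t-s)=\sum_{v\in V}(a_v*p_v*b_v)(t)=\sum_{v\in V}\big((a_v*b_v)*p_v\big)(t),
\end{equation}
which is Eq.~\eqref{identity}.

Let $F_v(z)$ be the generating function of the first return time to $v$, restricted to the event that a return occurs. Assumption~\ref{kill} gives $|F_v(z)|\le F_v(1)<1$ for $|z|\le1$, and the renewal equation gives $\sum_{s\ge0}p_v(s)z^s=1/(1-F_v(z))$. Consequently
\begin{equation}
    \sum_{s\in\mathbb{Z}}p_v(|s|)e^{\im s\xi}=2\operatorname{Re}\frac1{1-F_v(e^{\im\xi})}-1=\frac{1-|F_v(e^{\im\xi})|^2}{|1-F_v(e^{\im\xi})|^2}>0.
\end{equation}
Let $\sigma_v$ have this function, divided by $2\pi$, as its density on $[-\pi,\pi]$. Its Fourier coefficients are $p_v(|s|)$, and its mass is $p_v(0)=1$.

Next let $\kappa(\xi)=w\max\{0,1-w|\xi|\}$, which is supported in $[-1,1]$, and let
\begin{equation}
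    K(x)=\int\kappa(\xi)e^{\im x\xi}\dif\xi=\frac{2(1-\cos(x/w))}{(x/w)^2},\qquad K(0)=1.
\end{equation}
The function $K$ is non-negative and summable over $\mathbb{Z}$, and $K(x)\ge11/12$ for $|x|\le w$. The Fourier series of $\kappa$ gives $\sum_{x\in\mathbb{Z}}K(x)e^{\im x\xi}=2\pi\kappa(\xi)$ on $[-\pi,\pi]$. Applying Eq.~\eqref{identity} at the times $t+x$, for the integers $0\le x<w$, yields
\begin{equation}
\begin{aligned}
    t\,\Prb(t\le\tau<t+w)&\le\frac{12}{11}\sum_{v\in V}\E\Big[\ind\{v\in A\}\sum_{x\in\mathbb{Z}}K(x)\,p_v(|t+x-\tau|)\Big]\\
    &=\frac{24\pi}{11}\sum_{v\in V}\int\kappa(\xi)\,e^{\im\xi t}\,\overline{\varphi_v(\xi)}\,\sigma_v(\dif\xi).
\end{aligned}
\end{equation}
Eq.~\eqref{fourier} follows from $0\le\kappa(\xi)\le w\ind\{|\xi|\le1/w\}$ and $24\pi/11<7$. \qed

\subsection{Proof of Proposition~\ref{phase}}

Fix $v$ and $\xi$. Note that $m\ge1$ and $1/(2m)\le|\xi|\le1/m$.

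\paragraph{The martingale and its phase.}
Let $M_s=\E[\ind\{v\in A\}e^{\im\xi\tau}\mid\mathcal{F}_s]$. For $u\in V$ define $g(u,0)=\E_u[\ind\{v\in A\}e^{\im\xi\tau}]$ and $g(u,1)=\E_u[e^{\im\xi\tau}]$. By the Markov property,
\begin{equation}
    M_s=e^{\im\xi s}g\big(X_s,\ind\{T_v\le s\}\big)\quad(s<\tau),\qquad M_s=\ind\{v\in A\}e^{\im\xi\tau}\quad(s\ge\tau).
\end{equation}
Let $\theta=g/|g|$ where $g\ne0$, and $\theta=1$ elsewhere. Set
\begin{equation}
    U_s=e^{\im\xi s}\theta\big(X_s,\ind\{T_v\le s\}\big)\quad(s<\tau),\qquad U_s=e^{\im\xi\tau}\quad(s\ge\tau).
\end{equation}
The process $U$ is adapted, takes values on the unit circle, and satisfies $M_s=|M_s|U_s$. Call an interval $[c,d]$ with integer endpoints \emph{admissible} if
\[
    0\le c\le d<\tau,\qquad X_c=X_d,\qquad d-c\le m,\qquad T_v\notin[c,d].
\]
On such an interval $U_d=e^{\im\xi(d-c)}U_c$ and $|\xi|(d-c)\le1$. Hence
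\begin{equation}\label{rotation}
    \dist(U_c,U_d)=|\xi|(d-c).
\end{equation}

\paragraph{Rotation forces the modulus to grow.}
Let $\varepsilon=n^{-1/2}$. Define stopping times and angles by $S_0=0$ and
\begin{equation}
    S_{j+1}=\tau\wedge\min\{s>S_j:\dist(U_s,U_{S_j})\ge\varepsilon\},\qquad\alpha_j=\dist(U_{S_{j+1}},U_{S_j}).
\end{equation}
For $j\ge\tau$ we have $S_j=\tau$ and $\alpha_j=0$. Since $M$ is bounded, optional stopping gives $M_{S_j}=\E[M_{S_{j+1}}\mid\mathcal{F}_{S_j}]$. Multiply by $\overline{U_{S_j}}$, take real parts, and use $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,\pi]$. This gives
\begin{equation}
    |M_{S_j}|=\E\big[|M_{S_{j+1}}|\cos\alpha_j\bigm|\mathcal{F}_{S_j}\big]\le\E\big[|M_{S_{j+1}}|e^{-\alpha_j^2/2}\bigm|\mathcal{F}_{S_j}\big].
\end{equation}
Thus $|M_{S_j}|\exp(-\frac12\sum_{l<j}\alpha_l^2)$ is a bounded submartingale in $j$. Letting $j\to\infty$,
\begin{equation}\label{energy}
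    |\varphi_v(\xi)|\le\E|M_0|\le\E\Big[\ind\{v\in A\}\exp\Big(-\frac12\sum_{j\ge0}\alpha_j^2\Big)\Big].
\end{equation}

\paragraph{Fresh times force rotation.}
The rest of the argument concerns one fixed trajectory. For $u\in A$, let $T'_u$ be the last visit to $u$ before time $T_u+m$, and let $J_u$ be the real interval $[T_u,T'_u]$. The union of these intervals contains all $mY_m$ fresh times. It has at most $n$ components, each with integer endpoints, so its length is at least $mY_m-n$.

Take a minimal subfamily with the same union, and order it by left endpoints. No member contains another, so the right endpoints are in the same order. The $k$-th and $(k+2)$-th members are disjoint, since otherwise they would cover the $(k+1)$-th. Hence the odd-numbered members are pairwise disjoint, and so are the even-numbered ones. Keep the class of larger total length. At most one of its members contains $T_v$. Discard that member, whose length is at most $m$. We are left with $r\le n$ pairwise disjoint admissible intervals $[c_k,d_k]$, and
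\begin{equation}\label{cover}
    |\xi|\sum_{k=1}^r(d_k-c_k)\ge\frac{|\xi|(mY_m-n)}2-1\ge\frac{Y_m}4-\frac{\sqrt n}2-1.
\end{equation}

If $S_j\le s<S_{j+1}$, then $\dist(U_s,U_{S_j})<\varepsilon$. The triangle inequality therefore gives
\begin{equation}
    \dist(U_{c_k},U_{d_k})\le2\varepsilon+\sum_{j:\ c_k<S_{j+1}\le d_k}\alpha_j.
\end{equation}
Each index $j$ in this sum has $S_{j+1}<\tau$, so $\alpha_j\ge\varepsilon$ and $\alpha_j\le\alpha_j^2/\varepsilon$. Each index occurs for at most one $k$. Summing over $k$ and using Eqs.~\eqref{rotation} and~\eqref{cover},
\begin{equation}
    \frac{Y_m}4-\frac{\sqrt n}2-1\le2\sqrt n+\sqrt n\sum_{j\ge0}\alpha_j^2,
    \qquad\text{so}\qquad
    \sum_{j\ge0}\alpha_j^2\ge\frac{Y_m}{4\sqrt n}-\frac72.
\end{equation}
Substituting this into Eq.~\eqref{energy} proves the proposition, because $e^{7/4}<6$. \qed

\subsection{Proof of Proposition~\ref{fresh}}

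Fix $m$. Let $\nu_u=\frac1m\sum_{s=0}^{m-1}p_u(s)\in(0,1]$, so that $N_m=\sum_{u\in A}\nu_u$. For $u\in A$, let $L_u$ count the visits to $u$ during $[T_u,T_u+m)$. The strong Markov property gives
\begin{equation}\label{unbiased}
    \E[L_u/m\mid\mathcal{F}_{T_u}]=\nu_u\qquad\text{on }\{T_u<\infty\}.
\end{equation}
Let $Y(s)$ be $1/m$ times the number of $m$-fresh times strictly before $s$. This process is adapted and non-decreasing, with $Y(0)=0$ and $Y(s)\le Y_m$.

We claim that every stopping time $S$ satisfies, on $\{S<\infty\}$,
\begin{equation}\label{potential}
    \E\Big[\sum_{u:\ S\le T_u<\infty}\nu_u\,e^{-Y(T_u)}\Bigm|\mathcal{F}_S\Big]\le e\cdot e^{-Y(S)}.
\end{equation}
For $B\in\mathcal{F}_S$, the event $B\cap\{S\le T_u<\infty\}$ belongs to $\mathcal{F}_{T_u}$. By Eq.~\eqref{unbiased}, the left side is therefore unchanged when $\nu_u$ is replaced by $L_u/m$. Every time $s$ counted by $L_u$ is fresh and has $s+1-T_u\le m$, so $Y(s+1)\le Y(T_u)+1$. Distinct states are visited at distinct times, and the $l$-th fresh time $s\ge S$ has $Y(s+1)=Y(S)+l/m$. Hence, on every trajectory,
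\begin{equation}
    \sum_{u:\ S\le T_u<\infty}\frac{L_u}m\,e^{-Y(T_u)}\le e\sum_{l\ge1}\frac1m\,e^{-Y(S)-l/m}\le e\cdot e^{-Y(S)},
\end{equation}
which proves Eq.~\eqref{potential}.

Set $Z_0=1$ and, for $k\ge1$,
\begin{equation}
    Z_k=\sum_{u_1,\ldots,u_k\in V}\ind\{T_{u_1}<\cdots<T_{u_k}<\infty\}\,\nu_{u_1}\cdots\nu_{u_k}\,e^{-Y(T_{u_k})}.
\end{equation}
Apply Eq.~\eqref{potential} to the sum over $u_k$, with $S=T_{u_{k-1}}$ if $k\ge2$ and $S=0$ if $k=1$. This gives $\E Z_k\le e\,\E Z_{k-1}$, and so $\E Z_k\le e^k$. For $x\in[0,1]$, concavity gives $\log(1+x/6)\ge x\log(7/6)\ge x/7$. Expanding the product below and listing each subset of $A$ in order of discovery,
\begin{equation}
    \E\,e^{N_m/7-Y_m}\le\E\Big[e^{-Y_m}\prod_{u\in A}\Big(1+\frac{\nu_u}6\Big)\Big]\le\sum_{k\ge0}6^{-k}\,\E Z_k\le\frac1{1-e/6}<2.
\end{equation}

For the second assertion, let $D(\xi)=\frac1m\sum_{j=0}^{m-1}e^{\im j\xi}$. If $|\xi|\le1/m$, then after multiplication by $e^{-\im(m-1)\xi/2}$ every term has argument in $[-1/2,1/2]$. Thus $|D(\xi)|^2\ge\cos^2(1/2)>2/3$ there, and
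\begin{equation}
    \frac23\,\sigma_u([-1/m,1/m])\le\int|D(\xi)|^2\sigma_u(\dif\xi)=\frac1{m^2}\sum_{j,l=0}^{m-1}p_u(|j-l|)\le2\nu_u.
\end{equation}
Summing over $u\in A$ gives $H(1/m)\le3N_m$. \qed

\subsection{Proof of Theorem~\ref{window}}

For $s\ge1$ we have $\Prb(\tau=s)=\mu P^{s-1}(I-P)\mathbf{e}$, so the left side of Eq.~\eqref{window_bound} is continuous in $P$. By replacing $P$ with $(1-\eta)P$ and letting $\eta\downarrow0$, we may suppose that Assumption~\ref{kill} holds.

Fix $0<|\xi|\le n^{-1/2}$ and let $m=\lfloor1/|\xi|\rfloor$. By Proposition~\ref{fresh} and Markov's inequality, outside an event of probability at most $2e^{-\sqrt n}\le2/\sqrt n$ we have
\begin{equation}
    Y_m\ge\frac{N_m}7-\sqrt n\ge\frac{H(|\xi|)}{21}-\sqrt n,
\end{equation}
where the second step uses $|\xi|\le1/m$. Proposition~\ref{phase} and $6e^{1/8}<7$ now give
\begin{equation}\label{phi_bound}
    |\varphi_v(\xi)|\le7\,\E\Big[\ind\{v\in A\}\exp\Big(-\frac{H(|\xi|)}{168\sqrt n}\Big)\Big]+\frac{12}{\sqrt n}.
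\end{equation}

For each realization of $A$, the function $H$ is the distribution function of $|\xi|$ under the measure $\sigma_A=\sum_{v\in A}\sigma_v$. This measure has a density, so $H$ is continuous and the point $\xi=0$ has no mass. The substitution $h=H(|\xi|)$ gives
\begin{equation}
    \int\exp\Big(-\frac{H(|\xi|)}{168\sqrt n}\Big)\sigma_A(\dif\xi)=\int_0^{|A|}e^{-h/(168\sqrt n)}\,\dif h\le168\sqrt n.
\end{equation}
Integrate Eq.~\eqref{phi_bound} against $\sigma_v$, sum over $v$, and apply Fubini's theorem:
\begin{equation}
    \sum_{v\in V}\int_{|\xi|\le n^{-1/2}}|\varphi_v(\xi)|\,\sigma_v(\dif\xi)\le7\cdot168\sqrt n+12\sqrt n=1188\sqrt n.
\end{equation}
Finally, apply Eq.~\eqref{fourier} with the window $w'=\max\{w,\sqrt n\}$. Since $1/w'\le n^{-1/2}$,
\begin{equation}
    \Prb(t\le\tau<t+w)\le\Prb(t\le\tau<t+w')\le\frac{8316\,w'\sqrt n}{t}=\frac{8316\max\{n,w\sqrt n\}}{t},
\end{equation}
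which implies Eq.~\eqref{window_bound}. \qed

\subsection{Proof of Proposition~\ref{sharp}}

In both examples $V=\{1,\ldots,n\}$.

\paragraph{The cycle.}
Let $h=\lceil t/n\rceil$ and $r=t-(h-1)n\in\{1,\ldots,n\}$. The chain moves from each state $j<n$ to $j+1$. From $n$ it moves to $\partial$ with probability $1/h$, and to $1$ otherwise. Started at $n-r+1$, it can be absorbed only at the times $r,r+n,\ldots$, of which $t$ is the $h$-th. Hence
\begin{equation}\label{cycle}
    \Prb(\tau=t)=\frac1h\Big(1-\frac1h\Big)^{h-1}\ge\frac1{eh}\ge\frac1{2e}\min\Big\{1,\frac nt\Big\},
\end{equation}
with $0^0=1$. If $t<2n$, this exceeds $1/36$ and the proposition follows.

\paragraph{The pure-birth chain.}
Suppose that $t\ge2n$. Start at $1$, and at each step advance along $1,2,\ldots,n,\partial$ with probability $n/t$, staying in place otherwise. For $s\ge n$,
\[
    \psi(s):=\Prb(\tau=s)=\binom{s-1}{n-1}\Big(\frac nt\Big)^n\Big(1-\frac nt\Big)^{s-n}.
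\]
Stirling's formula gives $\psi(t)\ge\frac13\sqrt{n/(t(t-n))}\ge\sqrt n/(3t)$ \citep[Lemma~3.1]{Norris2017}. For $j\ge0$,
\begin{equation}
    \frac{\psi(t+j+1)}{\psi(t+j)}=1-\frac{t+jn}{t(t+j+1-n)}\ge1-\frac2t-\frac{2jn}{t^2}.
\end{equation}
These ratios lie in $[0,1]$, and $\prod_j(1-x_j)\ge1-\sum_jx_j$ for $x_j\in[0,1]$. For every integer $0\le l\le t/(4\sqrt n)$, it follows that $\psi(t+l)/\psi(t)\ge1-2l/t-l^2n/t^2\ge1/3$. Therefore
\begin{equation}\label{birth}
    \Prb(t\le\tau<t+w)\ge\frac{\sqrt n}{9t}\min\Big\{w,\frac t{4\sqrt n}\Big\}\ge\frac1{36}\min\Big\{1,\frac{w\sqrt n}t\Big\}.
\end{equation}
The larger of the bounds in Eqs.~\eqref{cycle} and~\eqref{birth} gives the result. \qed

\subsection{Proof of Theorem~\ref{pointwise}}

(i) Fix $t>0$ and an integer $k\ge2$, and let $\delta=t/k$. The chain observed at multiples of $\delta$ is a discrete-time chain with matrix $e^{\delta Q}$ and absorption time $\lceil\tau/\delta\rceil$. Theorem~\ref{window}, applied at time $k$ with window $n$, gives
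\begin{equation}
    \int_{t-\delta}^{t+(n-1)\delta}f(s)\,\dif s=\Prb\big(k\le\lceil\tau/\delta\rceil<k+n\big)\le\frac{10^4\,n^{3/2}}{k}=n\delta\cdot\frac{10^4\sqrt n}{t}.
\end{equation}
Divide by $n\delta$, let $k\to\infty$, and use the continuity of $f$.

(ii) The case $t=1$ is trivial, so let $k=t-1\ge1$. Write $P=\beta I+(1-\beta)R$, where $R$ is substochastic, and put $u_j=\mu R^j(I-R)\mathbf{e}\ge0$. Then
\begin{equation}
    \Prb(\tau=t)=(1-\beta)\sum_{j=0}^k\binom kj(1-\beta)^j\beta^{k-j}u_j.
\end{equation}
Let $\pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. The continuous-time chain with $Q=R-I$ has absorption density $f(s)=\sum_{j\ge0}\pi_s(j)u_j$. Stirling's formula gives $\max_j\pi_\lambda(j)\le C/\sqrt\lambda$ for $\lambda>0$, and $\pi_k(k)\ge1/(e\sqrt k)$. Hence
\begin{equation}
    \binom kj(1-\beta)^j\beta^{k-j}=\frac{\pi_{(1-\beta)k}(j)\,\pi_{\beta k}(k-j)}{\pi_k(k)}\le\frac C{\sqrt\beta}\,\pi_{(1-\beta)k}(j).
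\end{equation}
Together with part (i), this gives
\begin{equation}
    \Prb(\tau=t)\le\frac{C(1-\beta)}{\sqrt\beta}\,f\big((1-\beta)k\big)\le\frac{C\sqrt{n/\beta}}{k},
\end{equation}
and $k\ge t/2$. \qed

\subsection{Proof of Corollary~\ref{stream}}

Time $t$ is a surprise exactly when $T_y=t$ for some state $y$. Treating $y$ as $\partial$, Theorem~\ref{pointwise}(ii) bounds the probability of each of these $n$ events by $C\sqrt{n/\beta}/t$. This proves the first statement.

For the second, fix $y$ with $\Prb(X_G=y)>0$. Any other state has probability zero at every time. Let $B=(1-q)P$ and $h(u)=\sum_{s\ge0}B^s(u,y)$, and write $\mu h=\sum_u\mu(u)h(u)$. Then $h(u)=\ind\{u=y\}+(Bh)(u)$ and $\Prb(X_G=y)=q\,\mu h$. On the set $\{u:h(u)>0\}$, define
\begin{equation}
    \widetilde P(u,u')=\frac{B(u,u')h(u')}{h(u)},\qquad\widetilde\mu(u)=\frac{\mu(u)h(u)}{\mu h}.
\end{equation}
The matrix $\widetilde P$ is substochastic, with absorption probability $1/h(y)$ at $y$ and zero elsewhere. Its diagonal entries are at least $(1-q)\beta\ge\beta/2$. Every path of positive probability that ends at $y$ stays in $\{h>0\}$. The absorption time $\widetilde\tau$ of the chain $(\widetilde\mu,\widetilde P)$ therefore satisfies
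\begin{equation}
    \Prb(\widetilde\tau=s+1)=\frac{(\mu B^s)(y)}{\mu h}=q(1-q)^s\,\frac{\Prb(X_s=y)}{\Prb(X_G=y)}.
\end{equation}
For $t\le s\le2t$, Theorem~\ref{pointwise}(ii) bounds the left side by $Cq\sqrt{n/\beta}$, and $(1-q)^s\ge e^{-2}$. Thus $\Prb(X_s=y)\le C\sqrt{n/\beta}\;\Prb(X_G=y)$, which is Eq.~\eqref{renyi}. \qed

\end{document}
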